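# The limits of splitting in random forests

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurate a random forest can be made by the choice of its splitting rule. We allow every rule that, like CART, scores each variable separately and splits on the winner. The setting is regression with $p$ independent uniform features, Gaussian errors, and a Lipschitz function of $s$ of the features. The dimension tends to infinity, while the dimension, the tree depth and the number of digits in a split-point are all $n^{o(1)}$. For single trees and for honest forests we determine the best exponent of the worst-case mean-squared error. The optimal rate is $n^{-4/(4s-1)+o(1)}$ for $s\ge3$. If each daughter node must receive a fraction $n^{-o(1)}$ of its parent, the optimal rate is $n^{-4/(4s+1)+o(1)}$ for $s\ge 2$. Both are slower than the minimax rate $n^{-2/(s+2)}$. They are attained, without additivity or impurity decrease assumptions, by a rule that makes random end cuts on variables not yet known to be strong. End cuts cannot be avoided: if each daughter must receive a fixed fraction of its parent, then for every rule the worst-case error stays away from zero once $p/\log n\to\infty$.

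**Keywords** CART · End-cut preference · Hypercontractivity · Minimax rate · Splitting rule

## 1 Introduction

A random forest (RF; Breiman 2001) averages randomized binary trees grown by the methods of CART (Breiman et al. 1984). At each node, every candidate variable is compared with the outcome and receives a split-point and a score. The node is then split on the best variable. Many scores have been proposed, including variance reduction with various weights, scores at random split-points (Geurts et al. 2006), significance tests (Hothorn et al. 2006) and distances between distributions (Ćevid et al. 2022). All of them examine one variable at a time.

The hope behind adaptive splitting is that only the strong variables will matter. If a Lipschitz regression function depends on $s$ of the $p$ variables, the benchmark for mean-squared error is $n^{-2/(s+2)}$ (Stone 1982). Globally optimized trees attain such rates up to logarithms (Xu, Ghosh and Tan 2026). Biau (2012) obtained a rate depending only on $s$ for a forest that is assumed to select the strong variables. For CART, guarantees are known under additivity (Scornet et al. 2015; Klusowski and Tian 2024) or under sufficient impurity decrease (Chi et al. 2022; Mazumder and Wang 2023; Xu, Cai and Tan 2026). The latter condition assumes that a single split always captures a fixed share of the remaining signal.

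In the opposite direction, Tan et al. (2024) proved that with binary features, greedy trees need a sample exponential in $p$ to learn pure interactions. Theirs is the closest earlier result to ours. Blanc et al. (2020) handle interactions with a criterion that examines several variables jointly.

Continuous features offer an option that binary features do not: a split can be made near an edge. The tendency of CART to do this on noisy variables is called end-cut preference (ECP). It damages pointwise accuracy (Cattaneo et al. 2022, 2025), and forest theory often excludes it by a balance condition (Wager and Athey 2018). Ishwaran (2015) argued that ECP is nevertheless useful in deep trees, since a mistaken end cut costs few observations. He compared weighted, unweighted, heavy weighted, restricted and random rules, and advised against rules without ECP. His theorems concern a single split, and his evidence on prediction error is empirical.

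In this paper we optimize prediction error over all splitting rules. We work with uniform features and Gaussian errors. We first show that every rule without end cuts needs a sample exponential in $p$ (Theorem 1). We then construct a rule with end cuts that learns every sparse Lipschitz function from a sample polynomial in $p$ (Theorem 2). Finally, we show that for large $p$ its exponent cannot be improved, for single trees or honest forests, by any rule of subpolynomial depth and precision (Theorem 3). Table 1 lists the exponents.

**Table 1** Best exponent $\alpha$ in the worst-case rate $n^{-\alpha}$, under the conditions of Corollary 1

| Method | Exponent | $s=3$ | $s=10$ |
|---|---|---|---|
| Any estimator | $2/(s+2)$ | $2/5$ | $1/6$ |
| Any splitting rule ($s\ge3$) | $4/(4s-1)$ | $4/11$ | $4/39$ |
| Daughters receive a fraction $n^{-o(1)}$ ($s\ge2$) | $4/(4s+1)$ | $4/13$ | $4/41$ |
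| Daughters receive a fixed fraction ($s\ge2$, $p\gg\log n$) | $0$ | $0$ | $0$ |

### 1.1 A simple illustration

An informal calculation shows where the exponents come from. Let $1/b$ be an integer and consider

$$f(\mathbf x)=\frac{b}{2\pi}\cos\Big(\frac{2\pi(x_1+\dots+x_s)}{b}\Big),\qquad s\ge2.$$

Missing this function costs a mean-squared error of order $b^2$. At the root, each single variable is independent of the outcome.

Now cut once on each of $x_2,\dots,x_s$. Each cut leaves an incomplete period, so a signal of size about $b^s$ appears along $x_1$. End cuts serve this purpose as well as central cuts, and they are cheap enough to be tried on all $p$ variables. A signal of this size, with unknown shape over $1/b$ bins, is detectable when $nb^{2s}\gg b^{-1/2}$. The boundary is $b^2=n^{-4/(4s+1)}$.

An extreme end cut can do more. A slab of width $b$ contains only $nb$ observations, but it can carry a signal of size $b^{s-1}$. The condition becomes $nb^{2s-1}\gg b^{-1/2}$, with boundary $b^2=n^{-4/(4s-1)}$.

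We must show that no function is harder than such oscillations, and that no rule is better than these two strategies.

## 2 Splitting rules

The learning data $(\mathbf X_i,Y_i)_{1\le i\le n}$ are i.i.d., with

$$Y_i=f(\mathbf X_i)+\varepsilon_i .$$

Here $\mathbf X_i$ is uniform on $(0,1]^p$, and $\varepsilon_i$ is $\mathrm N(0,1)$ and independent of $\mathbf X_i$. The integer $s\le p$ is fixed. The class $\mathscr F_s$ consists of the functions with $|f|\le1$ for which some set $S$ of $s$ variables satisfies

$$|f(\mathbf x)-f(\mathbf x')|\le\sum_{j\in S}|x_j-x_j'| .$$

A variable is *strong* if $f$ depends on it and *noisy* otherwise. For an independent uniform test point $\mathbf X$, the worst-case error of an estimator is

$$\mathrm{Err}(\hat f)=\sup_{f\in\mathscr F_s}\mathbb E\big(\hat f(\mathbf X)-f(\mathbf X)\big)^2 .$$

A node $t$ is a box with volume $|t|$, side lengths $w_j(t)$ and sample size $N(t)$. Its *branch* is the sequence of nodes from the root to $t$. The average of a function $g$ over a box $B$ is written $g_B$. We call $(X_{ij})_{i\le n}$ *column* $j$.

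**Definition 1** A *splitting rule* assigns to each variable $j$, at each node, a split-point and a score in $[-\infty,\infty)$. These may be any measurable functions of

1. all the outcomes and all of column $j$;
2. the boxes on the branch, and the indices of the observations in each of them;
3. a random seed, shared by the variables and independent of the data.

The node is split on the variable with the highest score, with ties going to the smallest index. It is terminal if all scores equal $-\infty$.

The functions may depend on $j,n,p$ and $s$, and their computational cost is unrestricted. The definition includes all the rules compared by Ishwaran (2015). Bootstrap weights, random feature selection and random split-points enter through the seed.

A RF averages $ntree\in\{1,2,\dots,\infty\}$ trees with i.i.d. seeds. In an *ordinary* RF, a terminal node predicts the mean of its outcomes, truncated to $[-1,1]$. In an *honest* RF, it predicts the mean outcome in the node from a second, independent sample of size $n$. An empty node predicts zero.

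**Definition 2** A rule is *$\delta$-restricted* if every split of a node $t$ sends at least $\max\{1,\delta N(t)\}$ observations to each daughter.

For $\beta>0$, the class $\mathscr R(\beta)$ consists of the rules whose trees always have at most $n$ terminal nodes, depth at most $n^\beta$, and split-points with at most $n^\beta$ binary digits. The class $\mathscr R^*(\beta)$ consists of the $n^{-\beta}$-restricted rules in $\mathscr R(\beta)$.

*Remark 1* Without a bound on digits, one split-point could encode a whole column, and variables would no longer be examined separately. Scores are not rounded. CART belongs to $\mathscr R(\beta)$ when its depth is capped at $n^\beta$ and its split-points are stored to this precision.

## 3 End cuts are necessary

**Theorem 1** *Let $s\ge2$. If a splitting rule always grows trees of depth at most $D$, then every ordinary or honest RF using it satisfies*

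$$\mathrm{Err}(\hat f)\ \ge\ \frac1{8\pi^2}-\frac{2D}{\pi(p-1)} .$$

*For a $\delta$-restricted rule this holds with $D=\delta^{-1}\log n$.*

Thus a $\delta$-restricted rule needs $\log n$ to be at least of order $\delta p$, whatever its score. A rule that succeeds with $n$ polynomial in $p$ must be able to cut off a fraction $O(p^{-1}\log p)$ of a node. The proof adapts the coupling of Tan et al. (2024).

## 4 End-cut probing

From now on we treat two cases together:

- **(R)** restricted rules: the class is $\mathscr R^*$, $s\ge2$ and $\nu=2s+\tfrac12$;
- **(U)** unrestricted rules: the class is $\mathscr R$, $s\ge3$ and $\nu=2s-\tfrac12$.

In each case the target rate is $n^{-2/\nu}$. Fix $0<\lambda<1/(3\nu)$. Let $b$ and $\kappa$ be the powers of two with

$$n^{-1/\nu}\le b<2n^{-1/\nu},\qquad n^{-\lambda}\le\kappa<2n^{-\lambda}.$$

Put $K=n^{4\lambda}$ and $T=\lceil p\log^2n\rceil$.

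### 4.1 A test for one variable

Let $g=e^{\mathrm i f}$. Suppose a box $B$ is divided along variable $j$ into $q\le1/b$ equal slices $B_1,\dots,B_q$. The resulting decrease in the weighted variance of $g$ is

$$\Delta_j(B)=\frac1q\sum_{k=1}^q|g_{B_k}-g_B|^2. \tag{1}$$

We use $g$ because its variance on $B$ is $1-|g_B|^2$, so its mean determines its variance. Fourier features of the outcome were used for splitting by Ćevid et al. (2022).

To estimate (1), divide the observations by index into $\lceil n^\lambda\rceil$ equal groups, discarding any remainder. Let

$$W(\mathbf x,\mathbf x')=|B|^{-2}\,\mathbf 1\{\mathbf x,\mathbf x'\in B\}\big(q\,\mathbf 1\{\mathbf x,\mathbf x'\text{ are in the same slice}\}-1\big).$$

In each group, let $\hat U$ be the average of $\cos(Y_i-Y_{i'})W(\mathbf X_i,\mathbf X_{i'})$ over pairs $i\ne i'$. Variable $j$ is *significant on $B$* if a majority of the groups have

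$$\hat U>\vartheta(B):=\frac{n^{2\lambda}}{n|B|\sqrt b}.$$

This is a chi-square type test (see Ingster and Suslina 2003), stabilized by the usual median-of-means device.

### 4.2 The rule

Each node has a set of *active* variables, which is empty at the root. To *probe* a node $t$, rescale it to the unit cube, call the intervals $(kb,(k+1)b]$ bins, and proceed as follows.

1. For each inactive $j$, draw $c_j$ independently and uniformly from $\{\kappa,\kappa+b,\dots,2\kappa-b\}$. Split on these variables in turn at $c_j$, always continuing in the right daughter. Call the resulting node $t'$.
2. In case (R), put $t^*=t'$. In case (U), draw an inactive variable $J$ uniformly and split $t'$ on $J$ at $c_J+b$. Call the thin left daughter $t''$ and the right daughter $t^*$.
3. Test every inactive variable on $t'$, with slices given by the bins. In case (U), also test every inactive $j\ne J$ on $t''$. If some variable is significant, the first such variable becomes active below $t^*$, and $t^*$ is cut along it into $1/b$ equal pieces by repeated halving.

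The splits in steps 1 and 2 are the *end cuts*. They resemble the peeling steps of Friedman and Fisher (1999), but they do not use the outcomes.

We begin by probing the root. Every piece $t$ produced by a probe is probed in turn, with fresh draws. It is instead terminal if its branch has had $T$ probes, if $nb|t|<K$, or if it has no inactive variable.

This is a splitting rule in the sense of Definition 1. A variable whose split is prescribed scores $0$, a significant variable at $t^*$ scores $1$ and proposes its midpoint, and all others score $-\infty$. The stage of the procedure can be read from the branch and the seed. In case (R), a proposal that would violate the $n^{-2\lambda}$-restriction receives score $-\infty$.

**Theorem 2** *In case (R) or (U), there is $n_0=n_0(s,\lambda)$ such that the following holds for $n\ge n_0$ and $s\le p\le n^{\lambda^2/3}$. The probing rule belongs to $\mathscr R^*(2\lambda)$ or $\mathscr R(2\lambda)$, respectively, and every ordinary or honest RF using it satisfies*

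$$\mathrm{Err}(\hat f)\le n^{-2/\nu+5\lambda}.$$

*With probability tending to one, every split of a tree on a noisy variable is an end cut.*

In particular, polynomially many observations in $p$ suffice for every function in $\mathscr F_s$, including pure interactions.

## 5 No splitting rule does better

**Theorem 3** *In case (R) or (U), let $0<\gamma\le1/\nu$ and $\beta=\gamma/(20s)$. There are $c_0>0$ and $n_0$, depending only on $s$ and $\gamma$, such that the following holds for $n\ge n_0$ and $1/c_0\le p\le n^\beta$. Every rule in $\mathscr R^*(\beta)$ or $\mathscr R(\beta)$, respectively, gives*

$$\mathrm{Err}(\hat f)\ge n^{-2/\nu-\gamma}$$

*for an honest RF with any number of trees, and for an ordinary RF with $ntree\le c_0p$.*

The proof treats a branch as a conversation among the columns. Hypercontractive inequalities (Ahlswede and Gács 1976) limit what a short conversation can reveal about weak dependence; see Hadar et al. (2019) for a related estimation problem. Here there is a further difficulty, because each split also tells every variable which observations went left. This can amount to $n$ bits, and it is this information that determines $\nu$.

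Both classes of rules increase with $\beta$. Theorems 2 and 3 therefore give the following.

**Corollary 1** *Suppose $p\to\infty$ and $\log p=o(\log n)$. In case (R) or (U), for every $\gamma>0$, every sufficiently small $\beta>0$ and all large $n$,*

$$n^{-2/\nu-\gamma}\ \le\ \inf\mathrm{Err}(\hat f)\ \le\ n^{-2/\nu+\gamma}.$$

*The infimum is over rules in $\mathscr R^*(\beta)$ or $\mathscr R(\beta)$, respectively. The estimator may be a single tree, an ordinary RF with $o(p)$ trees, or an honest RF with any number of trees.*

*Remark 2* End cuts also improve the rate in fixed dimension. Let $s\ge3$, let $p$ be fixed and sufficiently large, and consider single trees or honest forests. A $\delta$-restricted rule with fixed $\delta$ has depth $O(\log n)$. If its split-points have $n^{o(1)}$ digits, case (R) of Theorem 3 applies to it. By case (U) of Theorem 2, its worst-case error exceeds that of the probing rule, for small $\lambda$, by a power of $n$.

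## 6 Discussion

The results support the advice of Ishwaran (2015) to retain end cuts. As he argued, end cuts conserve the sample, which allows a branch to try every variable. They also do something more: the change in a node mean under an end cut is a finite difference, and such differences expose interactions.

The results also limit what a better splitting criterion can achieve. In our setting the exponent can be made independent of $p$, but for large $s$ it is about half of the minimax exponent.

Several restrictions should be kept in mind. The probing rule is tuned to $s$ and to the uniform design, and is meant to establish a rate. We do not claim that CART attains this rate. Theorem 3 does not cover trees of unrestricted depth, or ordinary forests with more than $c_0p$ trees. For $s=2$ and unrestricted rules, we know only that the best exponent lies between $4/9$ and the minimax value $1/2$. Finally, the test in Sect. 4.1 relies on additive errors, so Theorem 2 does not address classification.

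## Appendix: Proofs

Constants $C$ may change from line to line and depend only on $s$, $\lambda$ and $\gamma$. In the proofs of Theorems 2 and 3, $n$ is sufficiently large.

### Proof of Theorem 1

For $a\ne a'$, let $f=\cos(2\pi(x_a+x_{a'}))/(2\pi)$. The marginal law of $Y$ does not depend on the pair. Let $\mathbb Q$ be the law under which the outcomes have this marginal and are independent of the features.

The sum $X_a+X_{a'}$ modulo one is uniform and independent of all coordinates other than $a'$. Hence, once column $a'$ is deleted, the data have the same law under $f$ as under $\mathbb Q$.

Grow a modified tree to depth $D$, replacing every score of $a'$ by $-\infty$. Let $A_{a,a'}$ be the event that the branch of $\mathbf X$ in this tree splits on $a$. This event does not involve column $a'$, so its probability is $\mathbb Q(A_{a,a'})$. Moreover, $\sum_{a\ne a'}\mathbb Q(A_{a,a'})\le D$ for each $a'$.

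If the true branch splits on $a$ before it splits on $a'$, then the two branches agree through that split, and $A_{a,a'}$ occurs. Averaging over pairs, we find a pair for which the true branch splits on $a$ or $a'$ with probability at most $2D/(p-1)$.

The function $f$ integrates to zero over any terminal node whose branch avoids both variables. Given the learning data and the seed, each terminal value has mean in $[-1,1]$. Therefore $\mathbb E\int f\hat f\le D/(\pi(p-1))$. The bound follows from

$$\mathbb E\int(\hat f-f)^2\ge\int f^2-2\,\mathbb E\int f\hat f. \tag{2}$$

Under a $\delta$-restricted rule, a node at depth $d$ has $1\le N(t)\le n(1-\delta)^d$. Hence $d\le\delta^{-1}\log n$. □

### Two lemmas on random end cuts

In both lemmas, $1\le u\le s$ and $g$ is a function from $(0,1]^u$ to the complex unit disc. The vector $\mathbf c$ is uniform on $\{\kappa,\kappa+b,\dots,2\kappa-b\}^u$, where $b\le\kappa\le1/4$. Put $B(\mathbf c)=\prod_j(c_j,1]$. The quantities $\Delta_j$ are defined by (1) with slices of width $b$, and $B^j(\mathbf c)$ denotes the first slice of $B(\mathbf c)$ along variable $j$.

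**Lemma 1** *For every $j$ and $\tau>0$,*

$$\mathbb P\Big\{\Delta_j(B(\mathbf c))\le\tau,\ \ |g_{B^j(\mathbf c)}-g_{B(\mathbf c)}|>3\sqrt\tau/\kappa\Big\}\le\kappa .$$

*Proof* Fix the coordinates of $\mathbf c$ other than $j$. Let $c^\circ$ be the smallest value of $c_j$ for which $\Delta_j\le\tau$; if there is none, there is nothing to prove. Let $m^\circ$ be the mean of $g$ on the corresponding box.

The squared deviations from $m^\circ$ of the slice means to the right of $c^\circ$ sum to at most $\tau/b$. So at most $\kappa^2/b$ of these means deviate by more than $\sqrt\tau/\kappa$. Since $c_j$ takes $\kappa/b$ values, the first slice is one of them with probability at most $\kappa$.

For $c_j\ge c^\circ$, the box $B(\mathbf c)$ consists of at least $1/(2b)$ of the slices. Hence $|g_{B(\mathbf c)}-m^\circ|\le\sqrt{2\tau}$. The triangle inequality completes the proof. □

**Lemma 2** *Suppose $|g_B|^2\ge1-s^2b^2$ whenever $B$ is a product of $u$ bins. Then for every $\Theta\ge1$,*

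$$\mathbb P\Big\{1-|g_{B(\mathbf c)}|^2>\frac{C\Theta b^2}{\kappa}\Big\}\le2^u\Big[\mathbb P\Big\{\max_j\Delta_j(B(\mathbf c))>\Theta b^{2u}\Big\}+u\kappa+\frac{ub}\kappa\Big].$$

*Proof* Put $\tau=\Theta b^{2u}$. Call a grid point $\mathbf c$ *quiet* if, for every $j$,

$$\Delta_j(B(\mathbf c))\le\tau\qquad\text{and}\qquad|g_{B^j(\mathbf c)}-g_{B(\mathbf c)}|\le3\sqrt\tau/\kappa .$$

For $\mathbf e\in\{0,1\}^u$, the laws of $\mathbf c+b\mathbf e$ and $\mathbf c$ differ by at most $ub/\kappa$ in total variation. By Lemma 1, the right side of the asserted inequality bounds the probability that some $\mathbf c+b\mathbf e$ is not quiet.

Suppose all these points are quiet. Define

$$A_k=\prod_{j\le k}(c_j,c_j+b]\times\prod_{j>k}(c_j,1],\qquad 0\le k\le u.$$

By inclusion and exclusion,

$$\mathbf 1_{A_{k-1}}=\sum_{\mathbf e}(-1)^{|\mathbf e|}\,\mathbf 1_{B(\mathbf c+b\mathbf e)},$$

where $\mathbf e$ runs over the binary vectors supported on the first $k-1$ coordinates. All these boxes have the same $k$th side. For a bin $I$ in that side, put $d_B(I)=g_{B\cap\{x_k\in I\}}-g_B$. Then

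$$d_{A_{k-1}}(I)=\sum_{\mathbf e}(-1)^{|\mathbf e|}\frac{|B(\mathbf c+b\mathbf e)|}{|A_{k-1}|}\,d_{B(\mathbf c+b\mathbf e)}(I), \tag{3}$$

and each volume ratio is at most $b^{-(k-1)}$.

For $k\le u-1$, apply (3) to the first bin. This gives

$$|g_{A_k}-g_{A_{k-1}}|\le(2/b)^{k-1}\,3\sqrt\tau/\kappa\le C\sqrt\Theta\,b^2/\kappa .$$

For $k=u$, take the root mean square of (3) over bins. This gives

$$\Delta_u(A_{u-1})\le(2/b)^{2(u-1)}\tau\le C\Theta b^2 .$$

The slices of $A_{u-1}$ are products of bins, so $1-|g_{A_{u-1}}|^2\le s^2b^2+\Delta_u(A_{u-1})$. Finally,

$$1-|g_{A_0}|^2\le1-|g_{A_{u-1}}|^2+2|g_{A_{u-1}}-g_{A_0}|\le C\Theta b^2/\kappa .\qquad\square$$

### Proof of Theorem 2

*Step 1: the size of the tree.* Since $p\kappa\to0$, a probe of $t$ has $|t^*|\ge|t|/2$, and all its pieces have volume at least $b|t|/2$. Every node therefore has volume at least $K/(2n)$, and there are at most $n$ terminal nodes.

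The depth is at most $T(p+1+\log_2(1/b))$. Each probe adds at most $2\log_2(1/b)$ digits to the endpoints, so all endpoints have $O(p\log^3n)$ digits. Hence the rule belongs to the stated class. There are $\exp(o(n^\lambda))$ boxes with endpoints of this precision; call them *grid boxes*.

*Step 2: a good event.* Fix a grid box $B$, a variable $j$ and $q\le1/b$. Because $\mathbb Ee^{\mathrm i\varepsilon}=e^{-1/2}$, we have $\mu:=\mathbb E\hat U=e^{-1}\Delta_j(B)$.

The conditional mean of a summand of $\hat U$, given one of its two observations, has second moment at most $\mu/|B|$. The summand itself has second moment at most $q/|B|^2$. With group size $n_1\sim n^{1-\lambda}$, the variance formula for U-statistics gives

$$\mathrm{Var}(\hat U)\le\frac{4\mu}{n_1|B|}+\frac{2q}{n_1(n_1-1)|B|^2}\le Cn^{-\lambda}\big(\mu\,\vartheta(B)+\vartheta(B)^2\big).$$

If $\mu=0$ or $\mu\ge2\vartheta(B)$, Chebyshev's inequality shows that a group falls on the wrong side of $\vartheta(B)$ with probability at most $1/4$. By Hoeffding's inequality, the majority errs with probability at most $\exp(-n^\lambda/8)$.

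Combine this with binomial and sub-Gaussian tail bounds, and take a union bound. With probability at least $1-1/n$, the following hold for all grid boxes $B$ and all $j,q$:

- (a) $j$ is not significant on $B$ if $\Delta_j(B)=0$, and is significant if $\Delta_j(B)>6\vartheta(B)$;
- (b) if $n|B|\ge K/2$, then $n|B|/2\le N(B)\le2n|B|$, and the mean outcome in $B$ satisfies $(\overline Y_B-f_B)^2\le K/(n|B|)$.

The complementary event contributes $O(1/n)$ to the error. Fix learning data satisfying (a) and (b). By (a), noisy variables never become active, which proves the last assertion of the theorem. By (b), every proposed daughter in case (R) receives a fraction at least $\kappa/4\ge n^{-2\lambda}$, so the restriction never interferes.

*Step 3: the cost of end cuts.* Let $V(t)$ be the product, over the end cuts on the branch of $t$, of the volume fractions that the branch retains. This quantity does not increase along a branch. At the root, and at any piece with $m$ active variables, $|t|=b^mV(t)$.

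Let $V$ be its value at the terminal node containing $\mathbf X$. An end cut removes a fraction $\phi\le2\kappa$, and $\mathbf X$ enters the small daughter with conditional probability $\phi$. The cut therefore multiplies $V(t)^{-(1-\lambda)}$ by a factor with conditional mean

$$\phi^\lambda+(1-\phi)^\lambda\le1+(2\kappa)^\lambda .$$

A branch has at most $T(p+1)$ end cuts, and $T(p+1)\kappa^\lambda\to0$. Thus $\mathbb EV^{-(1-\lambda)}\le2$, and

$$\mathbb E\min\{1,Kb^2/V\}\le2(Kb^2)^{1-\lambda}. \tag{4}$$

*Step 4: each probe can make progress.* Call a node $t$ *resolved* if the variance of $f$ on $t$ is at most $Kb^2/V(t)$.

Consider the root, or a piece $t$ whose branch has had fewer than $T$ probes, and suppose it is unresolved. Let $u$ be the number of inactive variables in $S$. Active sides have length at most $b$, so $u\ge1$. Also $V(t)>Kb^2$, because $|f|\le1$. Since $\nu\ge s+2$,

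$$nb|t|=nb^{s-u+1}V(t)\ge Knb^{s+2}\ge K.$$

Hence $t$ is probed. We claim that

$$\mathbb P\{t'\text{ is resolved, or a variable becomes active at }t^*\}\ge1/(Cp). \tag{5}$$

Put $\Theta=12n^{2\lambda}/V(t)$ and $\tau=\Theta b^{\nu-1/2-s+u}$. Since $n\ge b^{-\nu}$, we have $6\vartheta(t')\le\tau$ and, in case (U), $6\vartheta(t'')\le\tau/b$.

Since $|f|\le1$, the variance of $f$ on a box is at most twice that of $g=e^{\mathrm if}$. Also $n^{2\lambda}/\kappa=o(K)$. So, for any fixed $C$, the node $t'$ is resolved whenever

$$1-|g_{t'}|^2\le C\Theta b^2/\kappa. \tag{6}$$

Rescale $t$ and average $g$ over its active coordinates. This gives a function of the $u$ inactive variables in $S$. It satisfies the hypothesis of Lemma 2, because $f$ varies by at most $sb$ when every variable in $S$ ranges over an interval of length at most $b$. End cuts on variables outside $S$ change none of the averages.

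In case (R), and in case (U) with $u<s$, we have $\tau\le\Theta b^{2u}$. Lemma 2 and (a) give

$$\mathbb P\{\text{(6) fails}\}\le C\,\mathbb P\{\text{a variable becomes active}\}+o(1). \tag{7}$$

This implies (5).

In case (U) with $u=s$, we have $\tau=\Theta b^{2s-1}$. Condition on $J$ being a given member of $S$, an event of probability $1/p$. For each value of $c_J$, average $g$ over $x_J\in(c_J,c_J+b]$ and apply Lemma 2 to the other $s-1$ variables. Its threshold is $\Theta b^{2(s-1)}=\tau/b$. After averaging over $c_J$, the probability that

$$1-|g_{t''}|^2>C\Theta b^2/\kappa$$

is bounded by the right side of (7). By Lemma 1 and (a), so is the probability that

$$|g_{t''}-g_{t'}|>3\sqrt\tau/\kappa .$$

As $s\ge3$, we have $\sqrt\tau\le\Theta b^2$. So (7) holds conditionally on $J$, and (5) follows again.

*Step 5: the error.* Given the history leading to $t$, the point $\mathbf X$ is uniform on $t$ and independent of the new draws. It enters $t^*$ with probability at least $1/2$, whatever the draws.

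By (5), until its branch meets a resolved node, each probe has conditional probability at least $1/(Cp)$ of giving the branch a resolved node or a new active variable. The second outcome occurs at most $s$ times. So the probability that the branch contains no resolved node is at most

$$\mathbb P\{\mathrm{Binomial}(T,1/(Cp))\le s\}\le1/n .$$

Consider the first resolved node on each branch. Further splitting can only reduce the total within-node variance of $f$, and can only reduce $V(t)$. The squared error of approximating $f$ by its terminal node averages is therefore at most

$$\mathbb E\min\{1,Kb^2/V\}+C/n .$$

A terminal node has $n|t|\ge nb^sV(t)\ge V(t)/b^2$. By (b), its ordinary terminal value estimates $f_t$ with squared error at most $4\min\{1,Kb^2/V(t)\}$. Its honest terminal value has mean-squared error at most $C\min\{1,1/(n|t|)\}$.

By (4), a tree of either kind has error at most $C(Kb^2)^{1-\lambda}+C/n\le n^{-2/\nu+5\lambda}$. Jensen's inequality gives the same bound for a forest. □

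### A lemma on weakly dependent columns

The following is an elementary inequality of hypercontractive type.

**Lemma 3** *Let an $n\times s$ array have independent rows. Suppose each row has a density in $[1-\rho',1+\rho']$ with respect to the product of its own marginals. Let $r>1$ satisfy $3^s\rho'r\le1$. If the event $F_j$ depends only on column $j$, then*

$$\mathbb P\Big(\bigcap_jF_j\Big)\le\prod_j\mathbb P(F_j)^{1-1/r}.$$

*Proof* Let $1/q=1-1/r$. We show that $\mathbb E\prod_jH_j\le\prod_j\|H_j\|_q$ for bounded nonnegative functions $H_j$ of the separate columns.

For one row, normalize so that $\mathbb EH_j=1$, and let $a=\max_j\|H_j-1\|_1\le2$. Expand $\prod_j(1+(H_j-1))$. The linear terms have mean zero. The higher terms have mean zero under the product of the marginals. Hence

$$\mathbb E\prod_jH_j\le1+\rho'\sum_{k\ge2}\binom sk a^k\le1+\frac{3^s\rho'a^2}4\le1+\frac{a^2}{4r}.$$

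By the inequalities of Jensen and Pinsker,

$$\|H_j\|_q\ge\exp\big(r^{-1}\mathbb E[H_j\log H_j]\big)\ge\exp\big(\|H_j-1\|_1^2/(2r)\big).$$

This proves the claim for one row. For $n$ rows, apply it to the last row. This replaces each $H_j$ by its $L^q$ norm in the last entry, which is a function of the rest of column $j$. Induction completes the proof. □

### Proof of Theorem 3

Put

$$b=1/\lceil n^{1/\nu+\gamma/3}\rceil,\qquad w=n^{-\beta},\qquad r=\lceil n^{5\beta}\rceil,\qquad\rho=b\log n .$$

Note that $r\rho\to0$. Divide $(0,1]$ into *blocks* of length $b$.

*Step 1: a random regression function.* Choose $S$ uniformly among sets of $s$ variables. For each $j\in S$, assign independent uniform phases in $\mathbb R/\mathbb Z$ to the block endpoints. Let $\theta$ denote all these phases.

Interpolate them by a continuous map $\varphi_j:[0,1]\to\mathbb R/\mathbb Z$, as follows. Suppose a block has end phases $z$ and $z+a$, with $0\le a<1$. Traverse the arc from $z$ to $z+a$ at speed $2/b$, the rest of the circle at speed $1/b$, and the first arc again at speed $2/b$. This takes time $b$. The construction has two properties:

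- (P1) $\varphi_j$ maps the uniform law on each block to the uniform law on the circle;
- (P2) for fixed $x$, the value $\varphi_j(x)$ depends only on the two end phases of its block, and is uniform when these are independent and uniform.

With $A=b/(4\pi)$, the function

$$f(\mathbf x)=A\cos\Big(2\pi\sum_{j\in S}\varphi_j(x_j)\Big)$$

belongs to $\mathscr F_s$. By (P1), the marginal law of $Y$ depends on neither $S$ nor $\theta$. Let $\mathbb Q$ be the law under which the outcomes have this marginal and are independent of the features. For given $S$, let $\mathbb P_\theta$ be the true law, and let $\mathbb P$ be its average over $\theta$.

Until Step 5, fix $S$, the seed, and outcomes satisfying $\max_i|Y_i|\le\log n$. Under $\mathbb P_\theta$, the $\mathbf X_i$ are then independent, with densities

$$1+h_i\Big(\sum_{j\in S}\varphi_j(x_j)\Big).$$

By Bayes' formula, $h_i$ depends only on $Y_i$, has mean zero on the circle, and satisfies $|h_i|\le\rho$.

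*Step 2: narrowing branches.* Call a box *narrow* if $w_j<w$ for some $j\in S$. A possible branch $\pi=(t_0,\dots,t_d)$, with $d\le n^\beta$, is *narrowing* if $t_d$ is its first narrow box. Let $E_\pi$ be the event that $\pi$ occurs in the tree. The bounds on $p$, depth and digits allow at most $\exp(n^{2\beta})$ possible branches.

In case (R) we discard some branches. By Chernoff bounds, with unconditional probability $1-o(1/n)$, every box whose endpoints have at most $n^\beta$ digits satisfies

$$n|t|/2-n^{3\beta}\le N(t)\le2n|t|+n^{3\beta}.$$

On this event, the restriction implies that each daughter of a node with $n|t|\ge n^{5\beta}$ has volume at least $n^{-\beta}|t|/16$. In case (R) we keep only the branches whose splits have this property.

Fix a retained narrowing branch $\pi$. Its *cells* are the boxes

$$t_0\setminus t_1,\ \dots,\ t_{d-2}\setminus t_{d-1},\ t_{d-1},$$

which partition the cube. For a cell $B$ and $j\in S$, define

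$$\eta_j(B)=\rho\prod_{k\in S\setminus\{j\}}\min\Big\{1,\frac{2b}{w_k(B)}\Big\},\qquad
\Lambda=\max_{j\in S}\ n\sum_B\frac{|B|}{w_j(B)}\,\eta_j(B)^2 .$$

We claim that

$$\sqrt b\,\Lambda\le n^{-\gamma}. \tag{8}$$

Observe that $v\min\{1,2b/v\}^2\le\min\{2b,4b^2/v\}$ for $v>0$. Each cell has at most one side in $S$ shorter than $w$. In case (U), it follows that

$$\Lambda\le n^{1+\beta}\rho^2\,(2b)(4b^2/w)^{s-2}.$$

In case (R), a cell either has all its sides in $S$ at least $n^{-2\beta}/16$, or is the daughter of a non-narrow node of volume less than $n^{5\beta-1}$. In the latter case, $|B|/w_j(B)\le n^{6\beta-1}$. Hence

$$\Lambda\le n^{1+\beta}\rho^2(64b^2n^{2\beta})^{s-1}+n^{7\beta}\rho^2 .$$

In both cases,

$$\sqrt b\,\Lambda\le C(\log n)^2\big(n^{2s\beta}\,nb^\nu+n^{7\beta}b^{5/2}\big).$$

Since $nb^\nu\le n^{-3\gamma/2}$ and $b\le n^{-\gamma}$, this proves (8).

*Step 3: a single column learns little.* Let $M=(M_i)_{i\le n}$ record the cell containing each observation. For every split-point of $\pi$ on a variable in $S$, condition on the two end phases of its block. Call these phases *pinned* and the others *free*. In Steps 3 and 4, $\mathbb P$ averages over the free phases only.

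Let $h$ be a mean-zero function on the circle. By (P1), the integral of $h(z+\varphi_k(x))$ over a whole block is zero. So its average over an interval of length $v$ involves only the partial blocks at the ends. This average has mean zero in $z$, and is bounded by $\|h\|_\infty\min\{1,2b/v\}$.

Apply this observation to one variable after another. For $j\in S$, the likelihood ratio of $(M,\text{column }j)$ under $\mathbb P_\theta$, relative to $\mathbb Q$, takes the form

$$L_j=\prod_{i=1}^n\big(1+G_{i,M_i}(\varphi_j(X_{ij}))\big).$$

Here $G_{i,B}$ has mean zero on the circle, satisfies $|G_{i,B}|\le\eta_j(B)$, and does not depend on the free phases. Similarly, the likelihood ratio of $M$ alone is

$$L_0=\prod_{i=1}^n(1+\bar h_{i,M_i}),\qquad|\bar h_{i,B}|\le\eta_j(B)\min\{1,2b/w_j(B)\},$$

and it does not depend on the free phases.

Let $\bar L_j$ be the average of $L_j$ over the free phases. We show that

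$$\mathbb E_{\mathbb Q}L_0^{r}\le2,\qquad\mathbb E_{\mathbb Q}L_0^{-r}\le2,\qquad\mathbb E_{\mathbb Q}\bar L_j^{\,r}\le2. \tag{9}$$

We have $\sum_B|B|\bar h_{i,B}=0$ and $\sum_{i,B}|B|\bar h_{i,B}^2\le2b\Lambda$. A second-order Taylor expansion bounds the first two moments in (9) by $\exp(Cr^2b\Lambda)$. This tends to one by (8).

For the third moment, take $r$ independent copies of the free phases, giving maps $\varphi_j^1,\dots,\varphi_j^r$. Given these copies, the $\mathbb Q$-expectation of the product of the $r$ likelihood ratios factors over observations. In each factor the linear terms have mean zero, and the terms of degree three or more contribute at most $\sum_B|B|(r\eta_j(B))^3$. Therefore

$$\mathbb E_{\mathbb Q}\bar L_j^{\,r}\le\exp(r^3\rho\Lambda)\ \mathbb Ee^Z,\qquad
Z=\sum_{a<a'}\sum_{i,B}\int_BG_{i,B}(\varphi_j^a(x_j))\,G_{i,B}(\varphi_j^{a'}(x_j))\,d\mathbf x .$$

Decompose $Z$ according to the block containing $x_j$. Each block contributes at most $r^2b\Lambda/2$ in absolute value. By (P2), a block with two free ends contributes mean zero. At most $3d$ blocks have a pinned end, so $\mathbb EZ\le2dr^2b\Lambda$.

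Changing all $r$ copies of one end phase affects at most two blocks, and changes $Z$ by at most $2r^2b\Lambda$. There are at most $2/b$ endpoints. The bounded differences inequality (McDiarmid 1989) states that $\mathbb Ee^{Z-\mathbb EZ}\le\exp(\sum_k a_k^2/8)$ when changing the $k$th independent argument changes $Z$ by at most $a_k$. It gives

$$\log\mathbb E_{\mathbb Q}\bar L_j^{\,r}\le r^3\rho\Lambda+2dr^2b\Lambda+r^4b\Lambda^2 .$$

The right side tends to zero, by (8) and $\beta\le\gamma/40$. This proves (9).

Call $M$ *good* if $1/2\le L_0\le2$ and $\mathbb E_{\mathbb Q}(\bar L_j^{\,r}\mid M)\le2^r$ for every $j\in S$. By (9) and the Markov and Cauchy–Schwarz inequalities,

$$\mathbb P\{M\text{ is not good}\}\le C2^{-r/2}. \tag{10}$$

Let $M$ be good, and let the event $F_j$ depend only on column $j\in S$. Hölder's inequality gives

$$\mathbb P(F_j\mid M)=L_0^{-1}\,\mathbb E_{\mathbb Q}(\mathbf 1_{F_j}\bar L_j\mid M)\le4\,\mathbb Q(F_j\mid M)^{1-1/r}. \tag{11}$$

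*Step 4: the columns together learn little.* Fix a good $M$. A *rectangle* is an event $F=\bigcap_{j\le p}F_j$ in which $F_j$ depends only on column $j$.

Under $\mathbb Q(\cdot\mid M)$, all columns are independent, because the cells are boxes. Under $\mathbb P_\theta(\cdot\mid M)$, the columns outside $S$ have the same law as under $\mathbb Q(\cdot\mid M)$ and are independent of the rest. The columns in $S$ satisfy Lemma 3 with $\rho'=C\rho$.

The free phases are independent of $M$, and $\mathbb P_\theta(F_j\mid M)$ involves only the free phases of variable $j$. We may therefore apply Lemma 3, average each factor separately by Jensen's inequality, and use (11). The result is

$$\mathbb P(F\mid M)\le4^s\,\mathbb Q(F\mid M)^{1-2/r}\le4^se^2\big(\mathbb Q(F\mid M)+e^{-r}\big). \tag{12}$$

For the last inequality, consider separately whether or not $\mathbb Q(F\mid M)\ge e^{-r}$.

We now cover $E_\pi$ by rectangles. Given $M$, every score and split-point computed along $t_0,\dots,t_{d-1}$ is a function of one column. Let $j_\ell$ be the variable on which $\pi$ splits $t_\ell$. Let $U_\ell$ be its score, and let $U_\ell'$ be the largest score of the other variables.

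Put $H=\lceil\exp(n^{3\beta})\rceil$. Using quantiles of $U_\ell$ under $\mathbb Q(\cdot\mid M)$, partition $\mathbb R$ into at most $2H+1$ points and open intervals, so that each open interval contains $U_\ell$ with probability at most $1/H$. For each choice of parts $(I_0,\dots,I_{d-1})$, consider the event that, for every $\ell$:

- variable $j_\ell$ proposes the split-point of $\pi$, with $U_\ell\in I_\ell$;
- every other variable has a score that would lose to some score in $I_\ell$ submitted by $j_\ell$.

These events are disjoint rectangles. There are at most $(2H+1)^d$ of them, and they cover $E_\pi$.

On their union outside $E_\pi$, some $U_\ell$ lies in the same open interval as $U_\ell'$. These two scores are independent under $\mathbb Q(\cdot\mid M)$, so this has probability at most $d/H$.

Sum (12) over the rectangles, and integrate over $M$ using $L_0\le2$ and (10). We obtain

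$$\mathbb P(E_\pi)\le C\Big(\mathbb Q(E_\pi)+\frac dH+(2H+1)^de^{-r}+2^{-r/2}\Big)\le C\,\mathbb Q(E_\pi)+\exp(-n^{3\beta}/2). \tag{13}$$

The bound is uniform in the pinned phases, so it remains true after averaging over them.

*Step 5: most terminal nodes are not narrow.* Let $t(\mathbf X)$ be the terminal node containing the test point. It is narrow exactly when some narrowing branch $\pi$ occurs with $\mathbf X\in t_d$, and there is then only one such branch.

Multiply (13) by $|t_d|$ and sum over the retained narrowing branches. Then average over the outcomes, the seed and $S$. The event $\max_i|Y_i|>\log n$ and the discarded branches contribute $o(1/n)$. Thus

$$\mathbb P\{t(\mathbf X)\text{ is narrow}\}\le C\,\mathbb Q\{t(\mathbf X)\text{ is narrow}\}+o(1/n).$$

Under $\mathbb Q$, the tree is independent of $S$. It has at most $n$ terminal nodes, so

$$\mathbb E_{\mathbb Q}\sum_{j\in S}\log\frac1{w_j(t(\mathbf X))}=\frac sp\,\mathbb E_{\mathbb Q}\sum_{t\text{ terminal}}|t|\log\frac1{|t|}\le\frac{s\log n}p .$$

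By Markov's inequality, $\mathbb Q\{t(\mathbf X)\text{ is narrow}\}\le s/(\beta p)$. Hence $\mathbb P\{t(\mathbf X)\text{ is narrow}\}\le C/p$.

*Step 6: the error.* Let $j$ be the smallest member of $S$. A *segment* is obtained by letting $x_j$ range over one block while the other coordinates stay fixed. By (P1), $f$ has mean zero and variance $A^2/2$ on every segment.

Say that a tree *breaks* a segment if the segment is not contained in one terminal node. Broken segments occupy a fraction at most $2b/w\le2/p$ of any terminal node that is not narrow. By Step 5, the expected volume of the segments broken by a tree is at most $C_1/p$, for a constant $C_1\ge s$. Put $c_0=1/(8C_1)$.

A forest is constant on each segment that none of its trees breaks. If $ntree\le c_0p$, its error averaged over $f$ is therefore at least

$$\frac{A^2}2\Big(1-\frac{C_1\,ntree}p\Big)\ge\frac{A^2}4 .$$

For an honest tree, the mean of the predictor over the second sample is bounded by $A$ in absolute value, and is constant on unbroken segments. Thus $\mathbb E\int f\hat f\le A^2C_1/p$. By linearity, the same holds for an honest forest with any number of trees. For $p\ge1/c_0$, inequality (2) again gives an average error of at least $A^2/4$.

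The worst-case error is at least the average error, and $A^2/4\ge n^{-2/\nu-\gamma}$ for large $n$. □
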